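# Diffusion Samples are Spot-Checkable: The Cost of Verifying an Untrusted Draft

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative samplers for diffusion models verify a draft in parallel, but they still call the model at every drafted step. We ask how many calls verification requires when the draft comes from an all-powerful but untrusted party. For a $d$-dimensional target and a denoiser with root-mean-square error $e^{-b}$, where $\log d\lesssim b\le d$, the answer is $\sqrt{d/b}$ up to a factor $d^{o(1)}$. At high precision, a single call verifies a sample. At polynomial precision, verifying is essentially as costly as generating. The upper bound uses the exchangeability of diffusion increments to replace the drafted trajectory by an analytic curve. The lower bound constructs one distribution with $d^{1/2-o(1)}$ disjoint critical windows, which is nearly the largest possible number.

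## 1 Introduction

Diffusion models generate a sample through many calls to an expensive denoiser. Hu, Das, Sadigh and Anari (2025) observed that, after a reparametrization, the increments of this process are exchangeable. Their Autospeculative Decoding (ASD) exploits this to draft future steps cheaply and pass them to a Verifier, which evaluates the model on all of them at once.

The Verifier saves rounds, but it saves no calls. Is this unavoidable? To isolate the cost of verification, we make drafting free. The drafter may be a cheaper model, or a remote server that knows the target distribution completely. It may also be wrong, or try to steer the sample. The verifier holds the only trusted copy of the model and wants to call it as rarely as possible.

For a general $K$-step chain, $\Omega(K)$ calls are needed, because a drift that vanishes everywhere looks like one that is huge at a single unchecked step. Diffusion models have more structure. The likelihood of their increments depends only on their sum, so the verifier can discard the drafted trajectory and check the endpoint along a path of its own choosing. On a suitable path the likelihood is analytic, and a false claim about it cannot be confined to a short interval.

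Our contributions are the following.

**Verification by Spot Checks:** We give a verifier that makes $O(1+\sqrt{d/b})$ calls, all in one parallel round, at constant sampling error and time horizon. It needs no smoothness assumption on the score. For $b\gtrsim d$, and in particular for the exact denoiser assumed in the runtime analysis of ASD, one call and polynomial communication suffice.

**A Matching Lower Bound:** Every verifier needs $\sqrt{d/b}\cdot d^{-o(1)}$ calls. This barrier was known only for samplers that receive no help.

**The Number of Critical Windows:** A diffusion model can make $d^{1/2-o(1)}$ binary decisions in a fixed order, each inside its own interval of noise levels. It cannot make more than $\sqrt d$ over the same range.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm or the length of an interval, and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change between lines. Fix a horizon $T\ge1$ and an error $\delta\in(0,1/10]$, and put

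$$D=T\big(d+\log(1/\delta)\big),\qquad L=\log(D/\delta),\qquad E_d=\exp\sqrt{\log d\,\log\log d}=d^{o(1)}.$$

Arithmetic is over the reals.

## 2 Related Work

Speculative sampling for diffusion models is due to Hu et al. (2025) and De Bortoli et al. (2025). Anari et al. (2025) reduced the number of rounds to $\widetilde O(\sqrt d)$. All three evaluate the target model at every accepted step.

Without a drafter, Chen et al. (2026) sample with $\widetilde O(\sqrt d)$ calls. Xun and Price (2026) prove a lower bound of order $\sqrt{d/b}$ in our notation. Their argument hides the location of one critical window, a narrow range of noise levels in which a feature is decided (Li and Chen, 2024). A drafter can simply announce that location, so we need a *known* distribution with many windows. The closest construction is the product of random codebooks of Kou and Wang (2026), which has $\widetilde\Theta(d^{1/3})$ separated thresholds and is used to bound parallel rounds.

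Several of our tools are borrowed. Protocols that output a sample with a claimed probability appear in Goldreich, Vadhan and Wigderson (2002). Testing a claimed low-degree function at a random point follows Lund et al. (1992), and testing a matrix on a random vector follows Freivalds (1977). Goldwasser et al. (2021) compare verification with learning in the same spirit as we compare it with sampling. Kong, Brekelmans and Ver Steeg (2023) express likelihoods as integrals of a denoiser. Gatmiry, Chen and Salim (2026) use low-degree approximation in time for generation, and Chen et al. (2026) use analytic continuation and adaptive dyadic steps.

Our Lemma 10 is a layered form of secret-key agreement (Maurer, 1993; Ahlswede and Csiszár, 1993); see Zou et al. (2015) for layered secrecy. What takes us past the exponent $1/3$ is alternating it with a random rescaling.

## 3 Likelihoods and Critical Windows in Diffusion Models

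Let $\mu$ be supported on $\{|x|\le\sqrt d\}\subset\mathbb R^d$. Like Hu et al., we use the stochastic localization (SL) form of the reverse process (Eldan, 2013; Montanari, 2023):

$$y_t=tX+W_t,\qquad X\sim\mu,$$

where $W$ is an independent Brownian motion. Let $p_t=\mathsf{Law}(y_t)$. The goal is to sample $p_T$, which is $\mu*\mathcal N(0,I/T)$ up to scaling. The density of $p_t$ relative to $\mathcal N(0,tI)$ is $e^{\varphi(t,\cdot)}$, where

$$\varphi(t,w)=\log\int e^{\langle x,w\rangle-t|x|^2/2}\,d\mu(x).$$

The denoiser $m=\nabla_w\varphi$ and the matrix $\Sigma=\nabla_w^2\varphi$ are the mean and covariance of $X$ given $y_t=w$. The process $y_t$ has drift $m(t,y_t)$, and this drift is a martingale.

### 3.1 The Likelihood Along a Loop

Relative to independent centered Gaussian increments, the increments of SL have density $e^{\varphi(T,y_T)}$. This is the form of exchangeability that we use. Given an endpoint $y$ and a vector $z$, define the $\pi$-periodic loop

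$$t_\theta=T\sin^2\theta,\qquad w_\theta=y\sin^2\theta+\sqrt T\,z\sin\theta\cos\theta,\qquad f(\theta)=\varphi(t_\theta,w_\theta).$$

Then $f(0)=0$ and $f(\pi/2)=\varphi(T,y)$.

**Lemma 1 (The loop).**

1. If $y\sim p_T$ and $z\sim\mathcal N(0,I)$ are independent, then $w_\theta\sim p_{t_\theta}$.
2. Let $P$ be the law of $(A_1,A_2)=(\langle X,y\rangle-T|X|^2/2,\ \sqrt T\langle X,z\rangle)$ for fixed $y,z$ and $X\sim\mu$. Then
$$f(\theta)=\log\int e^{A_1\sin^2\theta+A_2\sin\theta\cos\theta}\,dP.\tag{1}$$
3. We have $f'(\theta)=\mathsf{Slope}_\theta(m(t_\theta,w_\theta),\Sigma(t_\theta,w_\theta))$, where
$$\mathsf{Slope}_\theta(a,\Gamma)=\sin2\theta\Big(\langle a,y\rangle-\tfrac T2\big(|a|^2+\mathsf{Tr}\,\Gamma\big)\Big)+\sqrt T\cos2\theta\,\langle a,z\rangle .$$

### 3.2 Many Critical Windows

The next theorem supplies many separate places where a drafter could cheat.

**Theorem 2 (Disjoint critical windows).** There is an absolute constant $C$ with the following property. Let $d\ge16$ and $0<\zeta\le1/100$, and suppose that $J_0=\sqrt{d/\log(1/\zeta)}\,E_d^{-C}\ge1$. Then for some $J\ge J_0$ there are jointly distributed $X\in[-1,1]^d$ and bits $S_1,\dots,S_J$ such that, with $t_j=e^{j/J-1}$, for every $j$:

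- no rule guesses $S_j$ from $y_{t_{j-1}}$ with probability above $1/2+\zeta$;
- some rule guesses $S_j$ from $y_{t_j}$ with probability at least $1-\zeta$.

Conversely, any such family has $J\le\sqrt d$.

Both results are proved in Appendix B.

## 4 Verifying an Untrusted Draft

A model $g$ is **$b$-accurate** if $\mathbb E_{p_t}|g(t,\cdot)-m(t,\cdot)|^2\le e^{-2b}$ for every $t\geq 0$. It is **uniformly $b$-accurate** if $|g-m|\le e^{-b}$ everywhere.

A verifier knows $d,T,\delta,b$. It can call $g$ and exchange arbitrary messages with a computationally unbounded drafter, who knows $\mu$ and $g$. It then outputs a point or aborts. We require the following for every $\mu$ and every $b$-accurate $g$.

- **Completeness.** With some drafter, the outcome is within $\delta$ of $p_T$ in total variation. Aborting counts as a separate outcome.
- **Soundness.** With every drafter, $\mathbb P[\text{output}\in\mathcal A]\le p_T(\mathcal A)+\delta$ for all Borel sets $\mathcal A$.

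An ordinary sampler is a verifier that ignores the drafter.

Set $\varepsilon=\delta/100$, $K=\lceil25Td/\varepsilon^4\rceil$ and $\eta=T/K$. Set $R=C_0\sqrt{d+\log(1/\delta)}$ for a large constant $C_0$, and $M=3TR^2\asymp D$. The number of calls $q$, the threshold $\rho$ and the law of the angles below depend on the guarantee sought.

> **Algorithm 1: Loop Verifier**
>
> 1. For $k=0,\dots,K-1$, receive a drift $v_k$, then draw and announce $\Delta_k\sim\mathcal N(\eta v_k,\eta I)$. Set $y=\sum_k\Delta_k$ and $\Lambda=\sum_k\big(\langle v_k,\Delta_k\rangle-\eta|v_k|^2/2\big)$.
> 2. Draw and announce $z\sim\mathcal N(0,I)$. Abort unless $|y|\le TR$ and $|z|\le R$.
> 3. Receive a probability measure $\tilde P$ on the disc of radius $M$ in $\mathbb R^2$. Define $\tilde f$ from $\tilde P$ by (1). Abort unless $\Lambda\le\tilde f(\pi/2)+\varepsilon$.
> 4. Draw and announce i.i.d. angles $\theta_1,\dots,\theta_q$ from a law determined by $\tilde f$. Receive pairs $(a_i,\Gamma_i)$ with $|a_i|\le\sqrt d$. Abort unless $|\mathsf{Slope}_{\theta_i}(a_i,\Gamma_i)-\tilde f'(\theta_i)|\le\rho/2$ for all $i$.
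> 5. In parallel, run Algorithm 2 on each $(t_{\theta_i},w_{\theta_i},a_i,\Gamma_i)$. Output $y$ if all pass, and abort otherwise.

> **Algorithm 2: Spot Check of $(t,w,a,\Gamma)$, with parameters $s,\tau$**
>
> 1. Draw $\xi\sim\mathcal N(0,I)$. Set $t'=(1-s^2)t$ and $w'=(1-s^2)w+s\sqrt{t'}\,\xi$.
> 2. Call the model once. Pass if $|g(t',w')-a-s\sqrt t\,\Gamma\xi|\le\tau$.

The number $\Lambda$ is the log-likelihood ratio of the trajectory under the drafter's own strategy, and computing it takes no calls. To favor an endpoint, the drafter must make $\Lambda$ exceed $\varphi(T,y)$. It must then send a false $\tilde f$, and defend a false slope with a false mean or covariance.

**The Committed Variant:** The drafter may instead hand over an entire distribution $\tilde\mu$ on the ball, which acts as a draft model with free calls. Write $\tilde p_t$ and $\tilde\varphi$ for its marginals and potential. The verifier draws $y\sim\tilde p_T$ and sets $\Lambda=\tilde\varphi(T,y)$. It then runs steps 2–5, computing $\tilde P$ and the pairs $(a_i,\Gamma_i)$ exactly from $\tilde\mu$.

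## 5 Theoretical Guarantees

The following results are proved in Appendix C.

**Theorem 3 (Upper bound).** If $b\ge CL$, there is a verifier that makes

$$O\Big(\big(1+\sqrt{D/b}\big)\log(1/\delta)\Big)$$

calls, in one parallel round. For uniformly $b$-accurate models, the same bound holds with only $\mathrm{poly}(D/\delta)$ real numbers communicated.

**Theorem 4 (One call).** If $b\ge CD\log(1/\delta)$, there is a verifier that makes one call and communicates $\mathrm{poly}(D/\delta)$ real numbers.

**Theorem 5 (Lower bound).** Let $d\ge16$, $b\ge\log d$, $T\ge1$ and $\delta=1/10$. Every verifier makes at least $\sqrt{d/b}\,E_d^{-C}$ calls in the worst case. This holds with adaptive calls and unlimited communication and computation.

A verifier with too few calls cannot prevent steering, but it can limit it.

**Theorem 6 (Few calls at low precision).** Let $1\le q\le D$, and let the model be uniformly $CL$-accurate. There is a complete protocol with $q$ calls and $\mathrm{poly}(D/\delta)$ communication in which, for every drafter and every $\mathcal A$,

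$$\mathbb P[\text{output}\in\mathcal A]\le\exp\!\Big(\frac{CD\log^2(1/\delta)}{q^2}\Big)\,p_T(\mathcal A)+\delta .$$

**The $\sqrt{d/b}$ Law:** For constant $T$ and $\delta=1/10$, Theorems 3 and 5 match up to $d^{o(1)}$ throughout $C\log d\le b\le d$. In particular, $d^{o(1)}$ calls suffice if and only if $b\ge d^{1-o(1)}$.

**Comparison to Prior Works:** The best known general sampler uses $\widetilde O(\sqrt d)$ calls even with an exact denoiser (Chen et al., 2026). Theorem 3 uses polynomially fewer once $b=d^{\Omega(1)}$, and Theorem 4 uses one. At $b\asymp\log d$, Theorem 5 shows that no drafter improves on that sampler by more than $d^{o(1)}$. The exponent in Theorem 6 decays as $1/q^2$, whereas the standard KL bound for $q$ Euler steps is $Td/(2q)$.

## 6 Conclusion and Future Work

The cost of verifying a diffusion sample is set by the dimension divided by the precision of the model. Several questions remain. For models that are accurate only in mean square, Theorem 3 uses the committed variant, whose communication we do not bound. We also do not bound the honest drafter's work. Finally, the dependence on $T$ is polynomial, and Theorem 5 loses a factor $E_d^{C}$.

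## References

- Ahlswede, Csiszár (1993). Common randomness in information theory and cryptography I.
- Anari, Baronio, Chen, Haqi, Koehler, Li, Vuong (2025). Parallel sampling via autospeculation. arXiv:2511.07869.
- Chen, Chen, Chewi, Lu, Wang, Zhang (2026). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
- De Bortoli, Galashov, Gretton, Doucet (2025). Accelerated diffusion models via speculative sampling.
- Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
- Freivalds (1977). Probabilistic machines can use less running time.
- Gatmiry, Chen, Salim (2026). High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
- Goldreich, Vadhan, Wigderson (2002). On interactive proofs with a laconic prover.
- Goldwasser, Rothblum, Shafer, Yehudayoff (2021). Interactive proofs for verifying machine learning.
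- Hu, Das, Sadigh, Anari (2025). Diffusion models are secretly exchangeable. arXiv:2505.03983.
- Impagliazzo, Levin, Luby (1989). Pseudo-random generation from one-way functions.
- Kong, Brekelmans, Ver Steeg (2023). Information-theoretic diffusion.
- Kou, Wang (2026). Lower bounds for parallel diffusion sampling. arXiv:2610.09166.
- Levin (1964). *Distribution of Zeros of Entire Functions.*
- Li, Chen (2024). Critical windows: non-asymptotic theory for feature emergence in diffusion models.
- Lund, Fortnow, Karloff, Nisan (1992). Algebraic methods for interactive proof systems.
- Maurer (1993). Secret key agreement by public discussion from common information.
- Montanari (2023). Sampling, diffusions, and stochastic localization.
- Xun, Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zou, Liang, Lai, Poor, Shamai (2015). Broadcast networks with layered decoding and layered secrecy.

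## A Mathematical Preliminaries

Besides standard inequalities, we use two classical results.

**Lemma 7 (Cartan's estimate; Levin, 1964, Ch. I, Theorem 11).** Let $\mathcal W$ be holomorphic on $|u|\le2eh$, with $\mathcal W(0)\neq0$ and $|\mathcal W|\le e^{\kappa}|\mathcal W(0)|$ there. Let $0<\beta\le1$. Outside a union of discs whose radii sum to at most $4\beta h$, every $|u|\le h$ satisfies

$$\log|\mathcal W(u)/\mathcal W(0)|\ge-\Big(2+\log\frac{3e}{2\beta}\Big)\kappa .$$

**Lemma 8 (Leftover hashing; Impagliazzo, Levin and Luby, 1989, in smoothed form).** Let $B$ take finitely many values. Suppose the conditional probability of its realized value given $V$ exceeds $2^{-\kappa}$ with probability at most $\beta$. If $\mathsf F$ is an independent uniformly random function into $\{0,1\}^k$, then $(\mathsf F(B),\mathsf F,V)$ is within $\beta+2^{(k-\kappa)/2}$ in total variation of $\mathsf{Unif}\otimes\mathsf{Law}(\mathsf F,V)$.

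## B Properties of Stochastic Localization

### B.1 Proof of Lemma 1

Write $y=TX+W_T$. Then $w_\theta-t_\theta X$ is a centered Gaussian, independent of $X$, with covariance $T(\sin^4\theta+\sin^2\theta\cos^2\theta)I=t_\theta I$. Part 2 follows by substitution. Part 3 is the chain rule together with $\partial_t\varphi=-(|m|^2+\mathsf{Tr}\,\Sigma)/2$. ∎

### B.2 False Claims Persist

After step 2 of Algorithm 1, the true measure $P$ lies in the disc of radius $M$. The exponent in (1) is

$$\psi(\theta)=\tfrac12A_1+\tfrac12(-A_1\cos2\theta+A_2\sin2\theta).$$

Thus $|\psi|,|\psi'|\le M$ and $|\psi''|\le2M$. Also $\operatorname{Re}\psi(\theta+iv)-\psi(\theta)=(\cosh2v-1)(\psi(\theta)-A_1/2)$. Under the tilted measure, $f'=\mathbb E\psi'$ and $f''=\operatorname{Var}\psi'+\mathbb E\psi''$. Writing $F$ for the entire extension of $e^f$, we obtain

$$|f|,|f'|\le M,\qquad-2M\le f''\le M^2+2M,\qquad|F(\theta+iv)|\le F(\theta)\,e^{M(\cosh2v-1)/2}.\tag{2}$$

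The same bounds hold for $\tilde f$ and $\tilde F$.

Let $\nu$ be the measure with density $\tilde f''+4M$. This density is at least $\max(2M,|\tilde f''|)$, and each period has mass $4\pi M$.

Fix $\lambda\ge L$. For an interval $I$, let $I^*$ be the concentric interval of length $15|I|$. Call $I$ *heavy* if $|I|\,\nu(I^*)>\lambda$. Starting from $[0,\pi]$, bisect heavy intervals until none remain, and call the resulting $N$ intervals *leaves*. By (2), every leaf has length at least $c/M$.

Over the dyadic intervals of length $h$, the numbers $\nu(I^*)$ sum to $60\pi M$. Hence at most $\min(\pi/h,\,60\pi Mh/\lambda)$ of them are heavy. Summing two geometric series gives

$$N\le1+C\sqrt{M/\lambda}.\tag{3}$$

**Lemma 9 (Persistence).** Suppose $\tilde f(\pi/2)>f(\pi/2)+4\varepsilon$.

1. For some leaf $I$, there is a subset of $I^*$ of measure at least $|I|$ on which $|f'-\tilde f'|\ge e^{-C\lambda}$ and $f\ge\tilde f-10\lambda$.
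2. On all but a fraction $\delta/10$ of $[0,\pi]$, we have $|f'-\tilde f'|\ge e^{-CD\log(1/\delta)}$.

*Proof.* At a global maximum of $f-\tilde f$, the value is nonnegative and the derivative is zero. Move right to the first point $\theta_0$ where $|f'-\tilde f'|=\varepsilon$. It occurs within one period, since otherwise $f-\tilde f\ge-\pi\varepsilon$ everywhere. Hence $(f-\tilde f)(\theta_0)\ge-\pi\varepsilon$.

By periodicity we may assume that $\theta_0$ lies in a leaf $I$, of length $h$. Since $I$ is not heavy,

$$30Mh^2\le\lambda,\qquad|\tilde f'(\theta_0+u)-\tilde f'(\theta_0)|\le\lambda/h\quad\text{for }|u|\le7h.$$

Using $f''\ge-2M$, on the same range we get

$$(f-\tilde f)(\theta_0+u)\ge-\pi\varepsilon-7h\varepsilon-49Mh^2-7\lambda\ge-10\lambda .$$

It remains to find a large set in this range on which the slopes differ.

*Case 1: $f'(\theta_0+6h)>f'(\theta_0)+10\lambda/h$, or $f'(\theta_0-6h)<f'(\theta_0)-10\lambda/h$.* In the first situation, throughout $[\theta_0+6h,\theta_0+7h]$,

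$$f'-\tilde f'\ge10\lambda/h-2Mh-\lambda/h-\varepsilon\ge1 .$$

The second situation is symmetric. This proves part 1 in Case 1.

*Case 2: neither inequality holds.* Then $f''\ge-2M$ gives $|f'(\theta_0+u)-f'(\theta_0)|\le11\lambda/h$ for $|u|\le6h$. Define the entire functions

$$G(u)=\frac{F(\theta_0+u)}{F(\theta_0)}e^{-u\tilde f'(\theta_0)},\qquad\tilde G(u)=\frac{\tilde F(\theta_0+u)}{\tilde F(\theta_0)}e^{-u\tilde f'(\theta_0)},\qquad\mathcal W=G'\tilde G-G\tilde G'.$$

For real $|u|\le6h$, both $G$ and $\tilde G$ are at most $e^{C\lambda}$. By (2), $h\le\pi$ and $Mh^2\le\lambda$, their moduli are also at most $e^{C\lambda}$ on the complex disc $|u|\le6h$.

For real $u$ we have $\mathcal W(u)=G(u)\tilde G(u)\,(f'-\tilde f')(\theta_0+u)$, so $|\mathcal W(0)|=\varepsilon$. Note that $2e<6$ and $\log(1/(h\varepsilon))\le C\lambda$. Cauchy's estimate therefore gives $|\mathcal W|\le e^{C\lambda}|\mathcal W(0)|$ on $|u|\le2eh$. By Lemma 7, for $\beta\le1/8$,

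$$|(f'-\tilde f')(\theta_0+u)|\ge e^{-C\lambda\log(1/\beta)}$$

for all $u\in[-h,h]$ outside a set of measure $8\beta h$. Taking $\beta=1/8$ proves part 1.

For part 2, run the same argument with $\lambda=60\pi^2M$. Then $[0,\pi]$ is a leaf, so $h=\pi$, and Case 1 is impossible because $|f'|\le M$. The interval $[-h,h]$ covers two periods. Take $\beta=\delta/40$. ∎

### B.3 Proof of Theorem 2

Use logarithmic time. Let $Y_u=e^{u/2}X+Z$, where $Z$ is an independent standard Gaussian. This is a rescaling of $y_{e^u}$. An earlier observation can be simulated from a later one by scaling and adding noise.

A **$(J,\gamma)$-ladder** consists of a random vector $X$, side information $V$ and bits $B_1,\dots,B_J$ such that, with $u_j=j/J-1$,

$$H_j(u_{j-1})-H_j(u_j)\ge\gamma\ \text{ for all }j,\qquad\text{where }H_j(u)=H(B_j\mid B_{<j},V,Y_u).$$

Entropies are in bits. We alternate two operations. The first turns each small entropy drop into a complete transition of $r$ bits. The second gives each of these bits its own shorter window.

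**Lemma 10 (Sharpening).** Take a $(J,\gamma)$-ladder, an integer $r\ge1$ and $\beta\in(0,1/2)$. Let $X'$ consist of $n\ge C(\gamma^{-2}\log(J/\beta)+r/\gamma)$ independent copies of $X$, with observations $Y'_u$. Then there are side information $V'$ and strings $S_1,\dots,S_J\in\{0,1\}^r$ such that, for every $j$:

1. $S_j$ can be recovered from $(V',Y'_{u_j})$ with error probability at most $\beta$;
2. $(S_j,S_{<j},V',Y'_{u_{j-1}})$ is within $\beta$ in total variation of a law in which $S_j$ is uniform and independent of the rest.

*Proof.* Let $\mathbf B_j\in\{0,1\}^n$ and $\mathbf V$ collect the copies. Put $h_j=H_j(u_j)$ and $k_j=\lceil n(h_j+\gamma/4)\rceil$. Choose independent uniformly random functions $\mathsf F_j$ and $\mathsf G_j$ from $\{0,1\}^n$ to $k_j$ bits and $r$ bits respectively. Set $S_j=\mathsf G_j(\mathbf B_j)$. Let $V'$ consist of $\mathbf V$, all the functions, and all the values $\mathsf F_j(\mathbf B_j)$.

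For a single bit, the negative base-2 logarithm of its conditional probability exceeds $x$ with probability at most $2^{1-x}$. Bernstein's inequality thus gives, for each $j$ and $u$,

$$\big|-\log_2\mathbb P(\mathbf B_j\mid\mathbf B_{<j},\mathbf V,Y'_u)-nH_j(u)\big|\le n\gamma/8\tag{4}$$

except with probability $2e^{-cn\gamma^2}$.

For part 1, decode $\mathbf B_1,\dots,\mathbf B_j$ in order. At stage $i$, simulate $Y'_{u_i}$ and list the strings with conditional probability at least $2^{-n(h_i+\gamma/8)}$. By (4), the list contains $\mathbf B_i$ except with probability $2e^{-cn\gamma^2}$. Another listed string shares its $\mathsf F_i$-value with probability at most $2^{-n\gamma/8}$. A union bound over $i$ proves part 1.

For part 2, let $O_i=(\mathsf F_i(\mathbf B_i),\mathsf G_i(\mathbf B_i))$. It has at most $n(h_i+\gamma/2)$ bits. Apply (4) at $u_{i-1}$, and then Lemma 8 with $\kappa=n(h_i+7\gamma/8)$. This shows that, up to error $\beta/J$, the string $O_i$ is uniform and independent of

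$$(\mathbf B_{<i},\ \mathbf V,\ Y'_{u_{i-1}},\ \text{all the functions}).$$

For $i\ge j$, the same holds with the earlier observation $Y'_{u_{j-1}}$. The displayed tuple determines $O_{<i}$. We may therefore replace $O_J,O_{J-1},\dots,O_j$, in this order, by independent uniform strings, at total cost at most $\beta$. ∎

**Lemma 11 (Spreading).** Apply Lemma 10 with $\beta=1/100$. Let $U$ be independent and uniform on $[-1/J,1/J]$. Then $e^{U/2}X'$, the side information $(V',U)$ and the bits of $S_1,\dots,S_J$, listed in order, form an $(rJ,1/(4r))$-ladder.

*Proof.* Fix a bit of $S_j$. Let $H(u)$ be its entropy given the earlier bits, $V'$ and $Y'_u$. This function is nonincreasing. Fano's inequality gives $H(u_j)\le1/4$.

At $u_{j-1}$, the best guess of the bit succeeds with probability at most $1/2+\beta$. Its posterior probability $\alpha$ therefore satisfies $\mathbb E|\alpha-1/2|\le\beta$. The binary entropy of $\alpha$ is at least $1-2|\alpha-1/2|$, so $H(u_{j-1})\ge3/4$.

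After rescaling, the entropy of the bit is $\bar H(u)=\mathbb E\,H(u+U)$. For $u_{j-1}\le u<u'\le u_j$,

$$\bar H(u)-\bar H(u')=\frac J2\int_u^{u'}\big(H(x-1/J)-H(x+1/J)\big)\,dx\ge\frac{J(u'-u)}4 .$$

In the new ladder, the window of this bit is a subinterval of $[u_{j-1},u_j]$ of length $1/(rJ)$. The drop across it is at least $1/(4r)$. ∎

*Proof of Theorem 2.* A uniform sign $X=\pm e^{-1}$, with the sign as its bit, is a $(1,c)$-ladder in dimension one. Fix $r\ge2$ and apply Lemma 11 $k\geq 1$ times. The result is a $(J,1/(4r))$-ladder with $J=r^k$. The rescalings multiply to at most $\exp(\frac12\sum_{i\ge0}r^{-i})\le e$, so all coordinates stay in $[-1,1]$.

Apply Lemma 10 once more, with one-bit strings and $\beta=\zeta/(2J)$. Given $V'$, consider the $J$ optimal guessing advantages before the windows and the $J$ optimal errors after them. These are nonnegative, and their sum has mean at most $\zeta$. Condition on a value of $V'$ for which the sum is at most $\zeta$. This gives both required properties.

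The first sharpening multiplies the dimension by at most $Cr$. Each of the next $k-1$ multiplies it by at most $Cr^2\log J$, and the last by at most $Cr^2\log(J/\zeta)$. The final dimension is at most

$$J^2\,r\,C^{k+1}(\log J)^{k-1}\log(J/\zeta).$$

Take $r=\lceil E_d\rceil$. If $J\le d$, then $k\le\sqrt{\log d/\log\log d}$, and the dimension is at most $J^2\log(1/\zeta)E_d^{C'}$ for an absolute $C'$. Choose the largest $k$ for which this last expression is at most $d$, and pad with zeros. With $C=C'/2+2$ in the theorem, we get $k\ge1$ and $J\ge J_0$.

For the converse, compare the laws of $(S_j,X,y_t/t)$ at $t=t_j$ and $t=t_{j-1}$. Their KL divergence is $\frac d2(e^{-1/J}-1+1/J)\le d/(4J^2)$. Their total variation distance is at least $1/2-2\zeta$. Pinsker's inequality gives $J\le\sqrt d$. ∎

## C Theoretical Guarantees for Verification

### C.1 Correctness of Algorithm 2

Assume $q\le CD/\delta$ and $0<\rho\le1$, and put $\delta'=\delta/(10q)$. A call is *faulty* if $|g(t',w')-m(t',w')|>\tau/2$.

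**Lemma 12.** There are $s\le1/2$ and $\tau\ge(\rho\delta/D)^C$ such that the following hold at any point $(t,w)=(t_\theta,w_\theta)$ of a loop that passed step 2.

1. If $(a,\Gamma)=(m,\Sigma)(t,w)$, the check fails with a non-faulty call with probability at most $\delta'$.
2. If $|a|\le\sqrt d$ and $|\mathsf{Slope}_\theta(a,\Gamma)-f'(\theta)|\ge\rho/2$, the check passes with a non-faulty call with probability at most $2\delta'$.

Moreover, if $w\sim p_t$, the call is faulty with probability at most $4e^{-2b}/\tau^2$.

*Proof.* If $w\sim p_t$, then $w'\sim p_{t'}$. The last claim is therefore Markov's inequality.

Except with probability $\delta'$, we have $|\xi|\le\sqrt{d/\delta'}$. The derivatives of $m$ of order at most two are joint posterior cumulants of $X$ and $-|X|^2/2$, so they are bounded by $\mathrm{poly}(d)$. Also $T|\sin2\theta|\le2\sqrt{Tt}$. Hence there is $\Pi=(D/\delta)^C\ge\sqrt{d/\delta'}$ such that, for these $\xi$,

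$$|m(t',w')-m-s\sqrt t\,\Sigma\xi|\le\Pi s^2,$$

$$|\mathsf{Slope}_\theta(a,\Gamma)-f'(\theta)|\le\tfrac\Pi2\big(|a-m|+\sqrt t\,\|\Gamma-\Sigma\|\big).$$

Here $m$ and $\Sigma$ are evaluated at $(t,w)$. Take $s=\rho\delta'/(13\Pi^3)$ and $\tau=2\Pi s^2$. Part 1 follows from the first inequality.

For part 2, put $v=a-m$ and $\Xi=s\sqrt t(\Gamma-\Sigma)$. Then $|v|+\|\Xi\|\ge s\rho/\Pi$. Passing with a non-faulty call and $\xi$ as above forces $|v+\Xi\xi|\le2\tau$.

If $\|\Xi\|\ge2\tau/\delta'$, this event has probability at most $\delta'$, as one sees by projecting onto the top left singular vector of $\Xi$. Otherwise it is impossible, because

$$|v+\Xi\xi|\ge s\rho/\Pi-2\tau(1+\Pi)/\delta'>2\tau.\qquad∎$$

### C.2 The Draft and Its Likelihood

**Lemma 13.** In both variants of Algorithm 1, the following hold.

1. For every drafter, every $\kappa$ and every function $\Phi\ge0$,
$$\mathbb E\big[\Phi(y)\,\mathbf 1\{\Lambda\le\varphi(T,y)+\kappa\}\big]\le e^\kappa\,\mathbb E_{p_T}\Phi .$$
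2. There is an honest drafter whose outcome is within $\delta/5+\mathbb P[\text{some call is faulty}]$ of $p_T$. In the interactive variant, it exchanges $\mathrm{poly}(D/\delta,\log(1/\rho))$ reals.

*Proof.* Condition on the drafter's random coins. The increments have density $e^\Lambda$ relative to i.i.d. $\mathcal N(0,\eta I)$ vectors. In the committed variant, $y$ has density $e^\Lambda$ relative to $\mathcal N(0,TI)$. Bounding $e^\Lambda$ by $e^{\kappa+\varphi(T,y)}$ proves part 1.

The honest committed drafter sends $\mu$. The honest interactive drafter sends $v_k=m(k\eta,\sum_{i<k}\Delta_i)$. Let $\mathbb Q$ be the resulting law of the increments, and let $\mathbb P_{\rm SL}$ be their law under SL. Girsanov's theorem and the martingale property give the standard bound

$$\mathsf{KL}(\mathbb P_{\rm SL}\|\mathbb Q)\le\frac12\sum_k\int_{k\eta}^{(k+1)\eta}\mathbb E|m(t,y_t)-m(k\eta,y_{k\eta})|^2dt\le\frac{\eta d}2 .$$

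Their total variation distance is thus at most $\varepsilon^2/10$. Since $d\mathbb P_{\rm SL}/d\mathbb Q=e^{\varphi(T,y)-\Lambda}$,

$$\mathbb Q[\Lambda>\varphi(T,y)+\varepsilon/2]\le\frac{\varepsilon^2/10}{1-e^{-\varepsilon/2}}\le\varepsilon .$$

In step 3, this drafter sends a measure $\tilde P$ with the same moments as $P$ up to degree $n$. By Carathéodory's theorem, $O(n^2)$ atoms suffice. Expanding $e^\psi$ gives

$$|F-\tilde F|,\ |F'-\tilde F'|\le2e^MM^{n+1}/n!$$

on the real line. Since $F,\tilde F\ge e^{-M}$, some $n\le C(M+\log(1/(\rho\varepsilon)))$ ensures $|f-\tilde f|\le\varepsilon/2$ and $|f'-\tilde f'|\le\rho/2$. In step 4, the drafter sends the true means and covariances.

In either variant, step 2 aborts with probability at most $\varepsilon$ for large $C_0$. Step 3 aborts with probability at most $\varepsilon$, and step 4 never aborts. Non-faulty spot checks fail with total probability at most $q\delta'=\delta/10$. ∎

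**Lemma 14 (Faulty calls).** Suppose that, given the transcript of steps 1–3, each angle has density at most $CM$ modulo $\pi$. Put $\beta=CqMe^{-2b}/\tau^2$.

1. In the committed variant, the probability of a faulty call at an angle where $f\ge\tilde f-\kappa$ is at most $e^\kappa\beta$.
2. In the interactive variant, the probability of a faulty call is at most $e^{2M+1}\beta$.

*Proof.* By the density bound, it suffices to bound the probability for a fixed $\theta$ and multiply by $CqM$.

In part 1, $w_\theta\sim\tilde p_{t_\theta}$ by Lemma 1. On the stated event, $d\tilde p_{t_\theta}/dp_{t_\theta}=e^{\tilde f(\theta)-f(\theta)}\le e^\kappa$. Apply the last claim of Lemma 12.

In part 2, passing steps 2 and 3 implies $\Lambda\le M+\varepsilon\le\varphi(T,y)+2M+1$, by (2). Apply Lemma 13(1), with $\Phi(y)$ the probability over $z$ and $\xi$ of a faulty call at $\theta$. Lemmas 1 and 12 give $\mathbb E_{p_T}\Phi\le4e^{-2b}/\tau^2$. ∎

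### C.3 Proofs of Theorems 3, 4 and 6

*Proof of Theorem 3.* Take $\lambda=\min(cb,2D)$ for a small constant $c$. The hypothesis on $b$ ensures $\lambda\ge L$. Draw each angle by choosing a uniform leaf $I$ and then a uniform point of $I^*$. Its density modulo $\pi$ is at most $CM$. Let $\rho=e^{-C\lambda}$ be the threshold in Lemma 9(1), and let $q=\lceil15N\log(10/\delta)\rceil$. By (3), this is the claimed number of calls. Lemma 12 gives $\tau\ge e^{-C\lambda}$.

For a $b$-accurate model, use the committed variant. Apply Lemma 14(1) with $\kappa=10\lambda$. A faulty call at an angle where $f\ge\tilde f-10\lambda$ has probability at most $e^{C\lambda-2b}$, which is at most $\delta/10$ when $c$ is small. For the honest drafter $\tilde f=f$, so this covers all calls.

For a uniformly accurate model, use the interactive variant. No call is faulty, since $e^{-b}\le\tau/2$. In both cases, Lemma 13(2) gives completeness. In the second, it also gives the communication bound.

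For soundness, say that the drafter *overclaims* if $\tilde f(\pi/2)>f(\pi/2)+4\varepsilon$. Acceptance without overclaiming implies $\Lambda\le\varphi(T,y)+5\varepsilon$. By Lemma 13(1), this contributes at most $p_T(\mathcal A)+6\varepsilon$ to $\mathbb P[\text{output}\in\mathcal A]$.

If the drafter overclaims, each angle falls in the set of Lemma 9(1) with probability at least $1/(15N)$. All angles miss it with probability at most $\delta/10$. At the first angle in the set, passing step 4 forces

$$|\mathsf{Slope}_{\theta_i}(a_i,\Gamma_i)-f'(\theta_i)|\ge\rho/2 .$$

The vector $\xi$ is drawn after the drafter replies, so Lemma 12(2) applies. Overclaiming and being accepted thus has probability at most $\delta/10+2\delta'+\delta/10$. The total excess over $p_T(\mathcal A)$ is less than $\delta$. ∎

*Proof of Theorem 4.* Use the interactive variant with $q=1$ and a uniform angle in $[0,\pi]$. Let $\rho$ be the threshold in Lemma 9(2), so that $\tau\ge e^{-CD\log(1/\delta)}$. By Lemma 14(2) and the hypothesis on $b$, the call is faulty with probability at most $\delta/10$, for every drafter. The preceding proof now applies, with Lemma 9(2) in place of Lemma 9(1). ∎

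*Proof of Theorem 6.* Use the interactive variant with $\rho=\varepsilon$, and draw the angles from $\nu/(4\pi M)$. No call is faulty, and Lemma 13(2) gives completeness and the communication bound.

Let $\mathcal D=\{|f'-\tilde f'|>\varepsilon\}\subset\mathbb R/\pi\mathbb Z$ and $p=\nu(\mathcal D)/(4\pi M)$. This open set is not the whole circle, because $f'-\tilde f'$ has a zero. The function $(\tilde f-f)''$ is at most the density of $\nu$. On each component $I$ of $\mathcal D$, therefore, $\tilde f'-f'\le\varepsilon+\nu(I)$. Also $|I|\le\nu(I)/(2M)$. Hence

$$\tilde f(\pi/2)-f(\pi/2)\le\pi\varepsilon+\sum_I\frac{\nu(I)^2}{2M}\le4\varepsilon+8\pi^2Mp^2 .$$

If $p\ge\log(10/\delta)/q$, the verifier accepts with probability at most $\delta/10+2\delta'$, as before. Otherwise, acceptance implies

$$\Lambda\le\varphi(T,y)+5\varepsilon+8\pi^2M\log^2(10/\delta)/q^2 .$$

Conclude with Lemma 13(1) and the inequality $\min(1,e^{5\varepsilon}x)\le x+6\varepsilon$. ∎

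### C.4 Proof of Theorem 5

A verifier that makes no calls cannot handle both point masses $\pm(1,\dots,1)$. We may therefore assume that the claimed bound exceeds one. Apply Theorem 2 with $\zeta=e^{-C_1b}$, for a large constant $C_1$. Its hypothesis holds once the constant in Theorem 5 is large enough.

Let $\mu=\mathsf{Law}(X)$. Let $\mu_j=\mathsf{Law}(X\mid S_j=0)$, with denoiser $m_j$ and marginals $p_t^{(j)}$. Define

$$g_j(t,\cdot)=\begin{cases}m_j(t,\cdot),&t\in(t_{j-1},t_j),\\ m(t,\cdot),&\text{otherwise.}\end{cases}$$

**Step 1: $g_j$ is $b$-accurate for $\mu_j$.** Let $\alpha_t(w)=\mathbb P[S_j=0\mid y_t=w]$. Bayes' rule gives

$$\nabla\alpha_t=\mathsf{Cov}(\mathbf 1_{S_j=0},X\mid y_t)=\alpha_t\,(m_j-m),\qquad p_t^{(j)}=\frac{\alpha_t\,p_t}{\mathbb P[S_j=0]} .$$

Since $\mathbb P[S_j=0]\ge1/3$ and $|m_j-m|\le2\sqrt d$,

$$\mathbb E_{p_t^{(j)}}|m_j-m|^2\le6\sqrt d\ \mathbb E_{p_t}|\nabla\alpha_t| .\tag{5}$$

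For $t\ge t_j$, we have $|\nabla\alpha_t|\le2\sqrt d\min(\alpha_t,1-\alpha_t)$. The mean of the right side is at most $2\sqrt d\,\zeta$.

For $t\le t_{j-1}$, we have $\mathbb E|\alpha_t-1/2|\le\zeta$. The process

$$\mathbb E[(\mathbf 1_{S_j=0}-1/2)X\mid y_t]=\nabla\alpha_t+(\alpha_t-1/2)\,m$$

is a martingale, because $y_t$ is sufficient for its past. Writing $\alpha=\alpha_{t_{j-1}}$, we get $\mathbb E|\nabla\alpha_t|\le\mathbb E|\nabla\alpha|+2\sqrt d\,\zeta$.

It remains to bound $\mathbb E|\nabla\alpha|$. The derivative $\partial_i^2\alpha$ is the posterior mean of $(\mathbf 1_{S_j=0}-\alpha)(X-m)_i^2$, so $|\partial_i^2\alpha|\le4$. For $0<h\le1$, Taylor's theorem gives

$$h\,|\partial_i\alpha(w)|\le|\alpha(w+he_i)-1/2|+|\alpha(w)-1/2|+2h^2 .$$

Take $w=y_{t_{j-1}}$, and recall that $t_{j-1}\ge1/e$. A Gaussian change of measure and Cauchy–Schwarz bound the mean of the first term on the right by $e^{h^2/(2t_{j-1})}\sqrt\zeta\le C\sqrt\zeta$. Choosing $h=\zeta^{1/4}$ gives $\mathbb E|\nabla\alpha|\le Cd\,\zeta^{1/4}$.

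Outside the window, (5) is thus at most $Cd^{3/2}\zeta^{1/4}$. This is at most $e^{-2b}$ for large $C_1$, since $b\ge\log d$. Inside the window, $g_j$ is exact.

**Step 2: the verifier must visit many windows.** Let $\mathcal A_j$ be the set of endpoints on which the optimal rule guesses $S_j=1$ from $y_T$. Then

$$p_T(\mathcal A_j)\ge1/2-2\zeta,\qquad p_T^{(j)}(\mathcal A_j)\le3\zeta .$$

Run a verifier that makes at most $q$ calls on the target $\mu$, with the exact model $m$ and the drafter promised by completeness. The windows are disjoint. Hence, for some $j$, the probability of making any call with $t\in(t_{j-1},t_j)$ is at most $q/J$.

Now use the same drafter and the same random coins with the target $\mu_j$ and the model $g_j$. The two runs coincide unless such a call is made. Completeness in the first run and soundness in the second give

$$1/2-2\zeta-\delta-q/J\le3\zeta+\delta .$$

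With $\delta=1/10$ and $\zeta\le1/100$, this yields $q\ge J/4\ge\sqrt{d/b}\,E_d^{-C}$. ∎
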